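# Pivoting by Nested Volume Sampling: Polynomial Bounds for Cholesky, LU and Shifted Indefinite Factorizations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Curvilinear line search methods take their Newton-type and negative curvature directions from a pivoted factorization $LDL^T$ of the Hessian. The quality of these directions depends on the condition number of $L$, which under the Bunch–Parlett rule can be exponential in the dimension $n$. We give a randomized pivoting rule under which the first $k$ pivots form an exact volume sample, for every $k$ at once. In expected polynomial time it gives $\operatorname{cond}(L)\le (n+1)^3$ for every positive semidefinite matrix, and a row order with growth factor at most $n^2$ for every nonsingular matrix. For an indefinite matrix we obtain a polynomial bound after a diagonal shift, which can be limited to any inverse polynomial fraction of the modulus of the leftmost eigenvalue. Without a shift the bound is $n^{O(1)}\exp(O(\log^2(\nu+2)))$, where $\nu$ is the smaller of the numbers of positive and negative eigenvalues. The results assume exact arithmetic, and finding the order costs more than the factorization itself.

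## 1 Introduction

Consider the minimization of a twice continuously differentiable function on $\mathbb R^n$. Let $g$ and $H$ be its gradient and Hessian at the current point, and let $\lambda_m(H)$ be the least eigenvalue of $H$. The curvilinear methods of Moré and Sorensen [18] and of Ferris, Lucidi and Roma [11] search along $x+\alpha^2s+\alpha d$, where $s$ is a Newton-type direction and $d$ has negative curvature. Both directions are computed from a factorization

$$PHP^T=LDL^T, \tag{1}$$

where $P$ is a permutation, $L$ is unit lower triangular, and $D$ has diagonal blocks of order one or two.

In [11], (1) stands in for the spectral decomposition. The eigenvalues of $D$ are used to split the Newton direction into a positive and a negative part, and to select the direction of negative curvature. That paper ends by asking how such directions are best computed, and it names modified Cholesky factorizations among the candidates. This raises a basic question: how well can a choice of pivots make (1) represent the whole spectrum of $H$?

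For the Bunch–Parlett rule [6] the answer can be poor, as a variant of Kahan's example [15] shows. Let $L$ have all its entries below the diagonal equal to $-1/2$, and let $D=\operatorname{diag}(1,\eta,\dots,\eta^{n-2},-\eta^{n-1})$. For small $\eta>0$ the rule factors $LDL^T$ without interchanges, and $L^{-1}$ has an entry $\frac12(\frac32)^{n-2}$. Now append a decoupled diagonal entry $-\eta^{n-1}/2$. The direction given by the most negative pivot then carries an exponentially small fraction of the available curvature. Exponential factors also enter the bounds for the modified factorizations of [7, 12].

Even the growth of the entries has resisted polynomial bounds. For complete pivoting and its symmetric analogue the bound is $\exp(O(\log^2n))$ [21, 5]. The bounds in [3, 10] have the same form.

Polynomial guarantees are available at a *single* prescribed rank $k$, through strong rank-revealing factorizations [13] or volume sampling [8, 1]. However, the index sets obtained for different $k$ need not be nested, so they do not define a pivot order. Nested volume samples do exist, by the stochastic domination theorems of [16, 4], which build on an induction of Feder and Mihail [9]. We therefore claim no novelty for the existence of good orders in the semidefinite and unsymmetric cases; for the latter see also [19]. These theorems produce the nested sets through a flow in an exponentially large network, and they give no efficient algorithm.

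Our main contribution is an explicit procedure that extends a volume sample of size $k$ to one of size $k+1$ in polynomial time. It leads to the following results.

- Every positive semidefinite matrix can be factored with $\operatorname{cond}(L)\le(n+1)^3$, and with each pivot within a factor $(n+1)^3$ of the corresponding eigenvalue.
- Every nonsingular matrix can be given a row order with growth factor at most $n^2$ in expected $O(n^4)$ operations. A larger polynomial bound takes $O(n^{3+1/q})$ operations, for any fixed $q$.
- For every indefinite $H$ and $0<\epsilon\le1$, some $H+\mu I$ with $0\le\mu\le\epsilon|\lambda_m(H)|$ can be factored with $\operatorname{cond}(L)\le16(n+1)^7/\epsilon^2$.
- Every symmetric $H$ can be factored without a shift, with $\operatorname{cond}(L)\le n^{O(1)}\exp(O(\log^2(\nu+2)))$. Here $\nu$ is the smaller of the numbers of positive and negative eigenvalues.

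To our knowledge, no polynomial-time pivoting rule was known with either of the first two properties, even with an arbitrary polynomial as the bound. The last bound is polynomial when $\nu\le\exp(O(\sqrt{\log n}))$. For arbitrary inertia it is quasi-polynomial, and we have not been able to make it polynomial.

Section 2 presents the sampling algorithm and the condition it requires. Section 3 proves that it is exact and treats the semidefinite and unsymmetric cases. Section 4 deals with indefinite matrices, and Section 5 returns to the search directions of [11].

We write $[k]=\{1,\dots,k\}$. The submatrix of $A$ with rows $S$ and columns $T$ is $A_{S,T}$, and a dot stands for all indices. We put $A_S=A_{S,S}$ and denote its Schur complement by $A/S$. The norm $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. Operation counts include square roots, comparisons and random draws.

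## 2 Nested sampling algorithm

Let $p$ and $p'$ be probability distributions on the subsets of $[n]$ of sizes $k$ and $k'>k$, respectively. Given disjoint index sets $I$ and $O$, the *face* $F=(I,O)$ is the family of sets that contain $I$ and avoid $O$. When $p(F)>0$ and $p'(F)>0$, define

$$\alpha_i=p(i\in S\mid F),\qquad \beta_i=p'(i\in S\mid F).$$

We require only the following property.

**Condition 1.** *On every face that has positive probability under both distributions, $\alpha_i\le\beta_i$ for all $i$.*

The procedure below receives a set $S$ and returns a superset of it. It discloses $S$ one index at a time. The indices are drawn with a bias that makes the disclosed information look as if it came from a sample of $p'$.

**Extension procedure**

**Data:** $p$, $p'$, and a set $S$ with $p(S)>0$.

**Step 1:** Set $I=O=\emptyset$.

**Step 2:** Compute $\alpha$ and $\beta$ for $F=(I,O)$, and set $J=\{i:0<\alpha_i<1\}$. If $J=\emptyset$, draw $S'$ from $p'(\cdot\mid F)$ and stop.

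**Step 3:** If $\alpha_i=\beta_i$ for some $i\in J$, take the least such $i$. Otherwise draw $i\in J$ with probability proportional to

$$w_i=\begin{cases}\dfrac{\beta_i(1-\alpha_i)}{\beta_i-\alpha_i}&\text{if } i\in S,\\[2ex] \dfrac{\alpha_i(1-\beta_i)}{\beta_i-\alpha_i}&\text{if } i\notin S.\end{cases}$$

**Step 4:** Add $i$ to $I$ if $i\in S$, and to $O$ otherwise. Go to Step 2.

The final draw can be made by deciding the remaining indices one at a time with their conditional probabilities. When $k'=k+1$, it just adds one index $j\notin S$ with probability $\beta_j$.

Repeated extension gives a pivot order.

**Nested Volume Sampling Algorithm (NVS)**

**Data:** Distributions $p_0,\dots,p_r$, where $p_k$ is supported on sets of size $k$ and each consecutive pair satisfies Condition 1.

**Step 1:** Set $S_0=\emptyset$.

**Step 2:** For $k=1,\dots,r$, obtain $S_k$ by applying the extension procedure to $p_{k-1}$, $p_k$ and $S_{k-1}$, with fresh random numbers.

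**Step 3:** List the indices in their order of entry, followed by those outside $S_r$.

We use two families of distributions. For a positive semidefinite matrix $G$ of rank $r$ we take

$$p_k(S)\propto\det G_S,\qquad |S|=k\le r. \tag{2}$$

For a nonsingular matrix $A$ we take $r=n$ and

$$p_k(S)\propto(\det A_{S,[k]})^2,\qquad |S|=k. \tag{3}$$

**Remark** Conditioning on one index at a time, and using the fact that $|S|$ is constant, are the ingredients of the induction in [9]. There the index is chosen to suit a particular event under study. The weights in Step 3 work for all events together, and they can be evaluated from the given set $S$. This is what allows extensions to be composed.

## 3 Analysis of the algorithm

We begin with three lemmas. The first shows that the extension is exact.

**Lemma 3.1** *Assume Condition 1. The extension procedure is well defined, executes Step 3 at most $n$ times, and returns a set $S'\supset S$. If $S$ has distribution $p$, then $S'$ has distribution $p'$. Hence each set $S_k$ in Algorithm NVS has distribution $p_k$.*

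**Proof** The set $S$ belongs to every face that is generated, so $p(F)>0$ throughout. For $i\in J$ we have $\beta_i\ge\alpha_i>0$, and an index outside $S$ can be selected only if $\beta_i<1$. Thus $p'(F)>0$ throughout as well.

Suppose that $J\ne\emptyset$ and that $\alpha_i<\beta_i$ on $J$. Put

$$t_i=\frac{\alpha_i(1-\alpha_i)}{\beta_i-\alpha_i}>0,\qquad t=\sum_{i\in J}t_i .$$

In both cases of Step 3 we have $w_i=t_i+\mathbf 1_{i\in S}-\alpha_i$. Since $p(S\mid F)>0$, we have $\mathbf 1_{i\in S}=\alpha_i$ for $i\notin J$. Also $|S|=k=\sum_i\alpha_i$. Therefore

$$\sum_{i\in J}w_i=t. \tag{4}$$

So the normalizing constant in Step 3 is positive and does not depend on $S$.

A selected index never returns to $J$, which bounds the number of passes. At termination every $i\in S$ has $\alpha_i=1$, and hence $\beta_i=1$. This gives $S\subset S'$.

Now let $S$ have distribution $p$. We claim that, given the faces generated so far, $S$ has distribution $p(\cdot\mid F)$, where $F$ is the current face. This holds initially. By (4), the probability of selecting $i$ depends on $S$ only through $\mathbf 1_{i\in S}$, and the new face records this value. Bayes' rule therefore preserves the claim.

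It follows that, given the past faces, $i$ is added to $I$ with probability

$$\alpha_i\cdot\frac{\beta_i(1-\alpha_i)}{(\beta_i-\alpha_i)\,t}=\frac{t_i}{t}\,\beta_i ,$$

and to $O$ with probability

$$(1-\alpha_i)\cdot\frac{\alpha_i(1-\beta_i)}{(\beta_i-\alpha_i)\,t}=\frac{t_i}{t}\,(1-\beta_i).$$

If Step 3 finds a tie, the index is determined by $F$. The claim is again preserved, and the two probabilities are $\beta_i$ and $1-\beta_i$.

In either case we use the identity

$$\beta_i\,p'(\cdot\mid F,\ i\in S)+(1-\beta_i)\,p'(\cdot\mid F,\ i\notin S)=p'(\cdot\mid F),$$

omitting a term whose coefficient is zero. It shows that one pass leaves the expectation of $p'(\cdot\mid F)$ unchanged. Its expectation at termination is the distribution of $S'$, which is therefore $p'$. □

**Lemma 3.2**

(a) *In family (3), every pair $p_k,p_{k'}$ with $k<k'$ satisfies Condition 1. One extension takes $O(n^3)$ operations.*

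(b) *In family (2), every pair $p_k,p_{k+1}$ satisfies Condition 1. One extension takes $O(n^4)$ operations.*

*For rational data, both extensions can be carried out exactly in expected time polynomial in the length of the input.*

**Proof** (a) For a subspace $\mathcal V$ with basis matrix $B$, let $p_{\mathcal V}(S)\propto(\det B_{S,\cdot})^2$. This distribution does not depend on the basis. Take $B$ with orthonormal columns, and let $Q=BB^T$ be the orthogonal projector onto $\mathcal V$. The Cauchy–Binet formula gives

$$p_{\mathcal V}(i\notin S)=\det(I-B_{i,\cdot}^TB_{i,\cdot})=1-Q_{ii}.$$

Hence inclusion of subspaces implies the required inequality between inclusion probabilities.

Conditioning on $i\notin S$ sets row $i$ of the basis to zero. It thus replaces $\mathcal V$ by its projection onto $e_i^\perp$.

Conditioning on $i\in S$ replaces $\mathcal V$ by $(\mathcal V\cap e_i^\perp)+\mathbb Re_i$. To see this, take a basis in which only one column has a nonzero $i$th entry, and replace that column by $e_i$. The minors containing row $i$ are multiplied by a common factor, and the others vanish.

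Both operations preserve inclusion of subspaces. The spans of the first $k$ and the first $k'$ columns of $A$ are nested, so Condition 1 holds.

Conditioning on $i\in S$ changes the projector to $Q-Qe_ie_i^TQ/Q_{ii}+e_ie_i^T$. Conditioning on $i\notin S$ applies the same formula to $I-Q$. After an initial $O(n^3)$ operations, each index therefore costs $O(n^2)$.

(b) Conditioning (2) on $(I,O)$ gives a family of the same kind for the semidefinite matrix $G/I$ restricted to the undecided indices. So it is enough to treat the unconditioned case.

Write $G=U\operatorname{diag}(\lambda_j)U^T$ with $U$ orthogonal. Let $c_k$ be the $k$th elementary symmetric function of the eigenvalues, so that $c_k=\sum_{|S|=k}\det G_S$. Let $c_k^{(j)}$ be the same function with $\lambda_j$ omitted, and put $c_{-1}^{(j)}=0$. Comparing coefficients of $z$ in the $i$th diagonal entry of $\operatorname{adj}(zI+G)$ gives

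$$p_k(i\notin S)=\sum_jU_{ij}^2\,\frac{c_k^{(j)}}{c_k}. \tag{5}$$

Since $c_k=c_k^{(j)}+\lambda_jc_{k-1}^{(j)}$, Newton's inequalities yield

$$c_k^{(j)}c_{k+1}-c_{k+1}^{(j)}c_k=\lambda_j\left[(c_k^{(j)})^2-c_{k-1}^{(j)}c_{k+1}^{(j)}\right]\ge0 .$$

Thus (5) does not increase from $k$ to $k+1$, which is Condition 1.

No eigenvalues are needed to evaluate (5). It equals $(B_k)_{ii}/c_k$, where

$$B_0=I,\qquad c_l=\operatorname{tr}(GB_{l-1})/l,\qquad B_l=c_lI-GB_{l-1}.$$

After an orthogonal reduction of $G$ to tridiagonal form, this recurrence and the transformation back cost $O(n^3)$ operations in all. This proves the count in (b).

For rational data, omit the tridiagonal reduction and form the initial projectors by the formula $B(B^TB)^{-1}B^T$. All the probabilities are then rational numbers of polynomial length. □

The third lemma relates the triangular factor to the leading submatrices.

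**Lemma 3.3** *Let $A$ be a square matrix, and suppose that $A_{[k]}$ is nonsingular for each $k$ in a set $\mathcal K\subset[n]$. With $R=[n]\setminus[k]$, put*

$$Z_k=A_{R,[k]}A_{[k]}^{-1}.$$

*Let $L$ be the lower triangular factor, with identity diagonal blocks, of the block elimination whose blocks end at the indices in $\mathcal K$. Then*

$$\|L\|_F^2,\ \|L^{-1}\|_F^2\ \le\ n+\sum_{k\in\mathcal K}\|Z_k\|_F^2 .$$

**Proof** For $k\in\mathcal K$ we have $Z_k=L_{R,[k]}L_{[k]}^{-1}$. Hence the last block column of $Z_k$ is the part of the corresponding block column of $L$ below the diagonal. We also have $(L^{-1})_{R,[k]}=-L_R^{-1}Z_k$. Hence the first block row of $-Z_k$ is the part of the corresponding block row of $L^{-1}$ to the left of the diagonal. Summing over $k$ gives both bounds. □

We can now prove the two main theorems.

**Theorem 3.4** *Let $G$ be positive semidefinite, with nonzero eigenvalues $\lambda_1\ge\dots\ge\lambda_r$, and put $M=(n+1)^{3/2}$. In expected $O(n^5)$ operations one can find a factorization $PGP^T=LDL^T$ with $D=\operatorname{diag}(d_1,\dots,d_r,0,\dots,0)$ and the following properties, where $S_k$ is the set of the first $k$ pivots:*

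(a) *$\|L\|_F\le M$ and $\|L^{-1}\|_F\le M$, and more precisely $n+\sum_{k\le r}\|Z_k\|_F^2\le M^2$;*

(b) *$\operatorname{tr}G_{S_k}^{-1}\le M^2/\lambda_k$ and $\operatorname{tr}(G/S_{k-1})\le M^2\lambda_k$ for all $1\le k\le r$;*

(c) *$M^{-2}\lambda_k\le d_k\le M^2\lambda_k$ for all $1\le k\le r$.*

**Proof** Run Algorithm NVS on family (2). By Lemmas 3.1 and 3.2 this takes $O(n^5)$ operations, and $S_k$ has distribution $p_k$. We use three standard estimates for a single volume sample [8, 1], and recall their proofs.

Let $\det G_S>0$, $i\in S$ and $j\notin S$, and put $T=S\setminus\{i\}\cup\{j\}$. By Cramer's rule, the corresponding entry of $Z_k$ is $\pm\det G_{T,S}/\det G_S$. Since $G$ is semidefinite, $(\det G_{T,S})^2\le\det G_T\det G_S$. So the square of this entry is at most $p_k(T)/p_k(S)$. Each $T$ arises from $k(n-k)$ triples $(S,i,j)$, and therefore

$$\mathbb E\|Z_k\|_F^2\le k(n-k). \tag{6}$$

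Next, we have

$$\operatorname{tr}G_S^{-1}=\sum_{i\in S}\frac{\det G_{S\setminus\{i\}}}{\det G_S},\qquad \operatorname{tr}(G/S)=\sum_{j\notin S}\frac{\det G_{S\cup\{j\}}}{\det G_S}.$$

These identities give

$$\mathbb E\operatorname{tr}G_{S_k}^{-1}\le(n-k+1)\frac{c_{k-1}}{c_k},\qquad \mathbb E\operatorname{tr}(G/S_{k-1})\le k\,\frac{c_k}{c_{k-1}} .$$

Every set of $k-1$ eigenvalue indices misses an index that is at most $k$, so $\lambda_kc_{k-1}\le kc_k$. Every set of $k$ indices contains one that is at least $k$, so $c_k\le(n-k+1)\lambda_kc_{k-1}$. Consequently the quantity

$$\Phi=\sum_{k=1}^r\left(\|Z_k\|_F^2+\lambda_k\operatorname{tr}G_{S_k}^{-1}+\frac{\operatorname{tr}(G/S_{k-1})}{\lambda_k}\right)$$

satisfies

$$\mathbb E\Phi\le\sum_{k=1}^n\big[k(n-k)+2k(n-k+1)\big]=\tfrac12n(n+1)^2 .$$

With probability at least $1/2$ we thus have $\Phi\le n(n+1)^2\le M^2-n$. Together with Lemma 3.3, this gives (a) and (b). Assertion (c) follows from (b), because $d_k$ is a diagonal entry of $G/S_{k-1}$ and $1/d_k$ is a diagonal entry of $G_{S_k}^{-1}$.

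Finally, (a) and (b) can be tested in $O(n^4)$ operations, since comparing $\lambda_k$ with a given number requires only an inertia count. We repeat the algorithm until the test succeeds. □

Applied to $G=A^TA$, the theorem gives a QR factorization of an arbitrary $n$-column matrix $A$ with a single column order. Its diagonal reveals all the nonzero singular values within a factor $(n+1)^{3/2}$.

For the next result, recall that the growth factor is the largest modulus of an entry met during elimination, divided by $\max|a_{ij}|$.

**Theorem 3.5** *Let $A$ be nonsingular of order $n\ge2$.*

(a) *In expected $O(n^4)$ operations one can find a row permutation such that $PA=LU$ has growth factor at most $n^2$ and $\|L\|,\|L^{-1}\|\le n^{3/2}$.*

(b) *For each fixed integer $q\ge1$, in expected $O(n^{3+1/q})$ operations one can find a row permutation with growth factor at most $n^{3q+1}$ and $\|L\|,\|L^{-1}\|\le n^{3q/2}$.*

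**Proof** (a) Run Algorithm NVS on family (3). By Cramer's rule, the squared entries of $Z_k$ are exactly the ratios $p_k(T)/p_k(S)$ considered above, so (6) holds. Since $\sum_kk(n-k)=(n^3-n)/6$, with probability at least $1/2$ we have

$$\sum_k\|Z_k\|_F^2\le(n^3-n)/3 . \tag{7}$$

Repeat until (7) holds. Lemma 3.3 then bounds $L$ and $L^{-1}$. For the permuted matrix, the Schur complement after $k$ steps is $A_R-Z_kA_{[k],R}$. The growth factor is therefore at most

$$1+\sqrt n\,\max_k\|Z_k\|\le1+n^2/\sqrt3\le n^2.$$

(b) Put $m=\lceil n^{1/q}\rceil$, and divide the columns into at most $m$ consecutive groups of size at most $\lceil n/m\rceil$. Apply the extension procedure only from the end of one group to the end of the next, repeating until (7) holds for these values of $k$. This costs $O(mn^3)$ operations in expectation. It gives a block factorization whose lower factor $L_0$ satisfies $\|L_0\|,\|L_0^{-1}\|\le n^{3/2}$.

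Treat each pivot block recursively, with the same $m$. Up to permutations within the blocks, $L$ is the product of $L_0$ and the block diagonal matrix of the inner factors. The recursion has depth at most $q$, which gives the bounds on the cost and on the norms. Since $\|Z_k\|\le\|L\|\,\|L^{-1}\|$, the growth factor is at most $1+n^{3q+1/2}\le n^{3q+1}$. □

## 4 Indefinite matrices

The principal minors of an indefinite matrix do not define a family of the form (2). We therefore take the order from a related semidefinite matrix. We first allow a small shift, as is usual in modified Newton methods.

**Theorem 4.1** *Let $H$ be symmetric with $\lambda_m(H)<0$, and let a number $\gamma$ with $|\lambda_m(H)|<\gamma\le2|\lambda_m(H)|$ be given. Let $P$ be the permutation that Theorem 3.4 gives for $G=H+\gamma I$.*

(a) *For every $\mu\ge\gamma$, we have $P(H+\mu I)P^T=LDL^T$ with $D$ diagonal and $\|L\|,\|L^{-1}\|\le(n+1)^{3/2}$.*

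(b) *Let $0<\epsilon\le1$, and draw $\mu$ uniformly from $[0,\epsilon\gamma/2]$, so that $\mu\le\epsilon|\lambda_m(H)|$. With probability at least $1/2$, we have $P(H+\mu I)P^T=LDL^T$ with $D$ diagonal and*

$$\|L\|,\ \|L^{-1}\|\le4(n+1)^{7/2}/\epsilon .$$

**Proof** Take $P=I$. A shift does not change the off-diagonal blocks, so

$$Z_k(H+\mu I)=Z_k(G)\,(H_{[k]}+\gamma I)(H_{[k]}+\mu I)^{-1}.$$

For $\mu\ge\gamma$, the product of the last two factors has norm at most one. Lemma 3.3 and Theorem 3.4(a) then give (a).

The matrices $H_{[k]}$ have $N=n(n+1)/2$ eigenvalues in all. With probability at least $1/2$, the point $-\mu$ lies at distance at least $\epsilon\gamma/(8N)$ from each of them. The same product equals $I+(\gamma-\mu)(H_{[k]}+\mu I)^{-1}$, and its norm is then at most $1+8N/\epsilon\le4(n+1)^2/\epsilon$. This proves (b). □

We now turn to a factorization of $H$ itself. The plan is to cut $H$ into polynomially conditioned pivot blocks and to apply the Bunch–Parlett rule inside each block. In the rest of this section $C$ denotes an absolute constant, and $X\lesssim Y$ means $X\le(n+1)^CY$.

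Let $\sigma_1\ge\dots\ge\sigma_r>0$ be the nonzero singular values of $H$, and put $\sigma_{r+1}=0$. Order the indices by applying Theorem 3.4 to $G=H^2$. For $0\le k\le r$, set

$$T_k=G_{\cdot,[k]}G_{[k]}^{-1},\qquad E_k=H-T_kH_{[k],\cdot}.$$

The first $k$ rows of $T_k$ form the identity, and those of $E_k$ vanish. The matrix $E_kE_k^T$ is $G/[k]$ bordered by zeros. Theorem 3.4 therefore gives

$$H=T_kH_{[k],\cdot}+E_k,\qquad\|T_k\|\le M,\qquad\|E_k\|\le M\sigma_{k+1}, \tag{8}$$

and, for $k\ge1$,

$$\|Hv\|\ge\sigma_k\|v\|/M\quad\text{for } v \text{ supported on } [k]. \tag{9}$$

For $t>0$, let $a(t)$ be the number of singular values that exceed $t$. The local search in the next proof is the one used for Lagrangian graph bases in [17].

**Lemma 4.2** *Let $t>0$, $a=a(t)$ and $b=a(t/(2M^2))$. There is a set $S$ with $[a]\subset S\subset[b]$ such that $H_S$ is nonsingular and*

$$\|H_S^{-1}\|\lesssim1/t,\qquad\|H_{\cdot,S}H_S^{-1}\|\lesssim1,\qquad\|H/S\|\lesssim t .$$

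*For rational $H$ and $t$, it can be found in polynomial time.*

**Proof** Put $B=H_{[b]}$ and $J=[b]\setminus[a]$, and extend vectors of $\mathbb R^b$ by zeros.

Let $v$ be supported on $[a]$. By (9), and by (8) with $k=b$,

$$\frac tM\|v\|\le\|Hv\|\le M\|Bv\|+\frac t{2M}\|v\| .$$

Hence

$$\|Bv\|\ge\frac t{2M^2}\|v\|\quad\text{for } v \text{ supported on } [a]. \tag{10}$$

Now let $v\in\mathbb R^b$ be arbitrary. The transpose of (8) gives $Hv=H_{\cdot,[a]}T_a^Tv+E_a^Tv$. Here $\|E_a^Tv\|\le Mt\|v_J\|$ and $\|T_a^Tv-v_{[a]}\|\le M\|v_J\|$. Restricting to the first $b$ rows and applying (10) to $T_a^Tv$, we obtain

$$\|v\|\lesssim\|Bv\|/t+\|v_J\| . \tag{11}$$

Directly from (8), we also have

$$\|Bv\|\le M\|(Bv)_{[a]}\|+Mt\|v\| . \tag{12}$$

We next choose $S$. By (10), the first $a$ rows of $B$ are independent. Extend them to a row basis, indexed by $S$. As $B$ is symmetric, $B_S$ is nonsingular. Put $\varphi(S)=t^{-|S|}|\det B_S|$. As long as $\varphi$ can be more than doubled by changing the membership of one or two indices of $J$, make such a change.

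This process is finite. For rational data it takes polynomially many steps, because the logarithms of the nonzero values of $\varphi$ are polynomially bounded.

For the final $S$, put $R=[b]\setminus S$ and form the symmetric matrix

$$X=\begin{pmatrix}-tB_S^{-1}&B_S^{-1}B_{S,R}\\ B_{R,S}B_S^{-1}&(B/S)/t\end{pmatrix}.$$

It maps $((Bw)_S/t,\ w_R)$ to $(-w_S,\ (Bw)_R/t)$ for every $w$. Tucker's identity for principal pivot transforms [20] states that $|\det X_K|=\varphi(S\triangle K)/\varphi(S)$ for every $K\subset[b]$. For distinct $i,j\in J$ we thus have $|X_{ii}|\le2$ and $|X_{ii}X_{jj}-X_{ij}^2|\le2$. So all the entries of $X_J$ have modulus at most $\sqrt6$.

If $(Bw)_{[a]}=0$, the vector to which $X$ is applied is supported on $J$. The bound on $X_J$ then controls $w_J$ and $Bw/t$, and (11) gives

$$\|w\|\lesssim\|(Bw)_S\|/t+\|w_R\|\quad\text{whenever }(Bw)_{[a]}=0 . \tag{13}$$

Let $v$ be supported on $S$, and put $y=(Bv)_S$. By (10) and symmetry, there is $u\in\mathbb R^b$ with $(Bu)_{[a]}=y_{[a]}$ and $\|u\|\le2M^2\|y\|/t$. By (12), $\|Bu\|\lesssim\|y\|$. Applying (13) to $w=v-u$ gives $\|v\|\lesssim\|y\|/t$. This is the first bound.

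Finally, put $Y=H_{\cdot,S}H_S^{-1}$. Since $[a]\subset S$, equation (8) gives $\|Y\|\le M+Mt\|H_S^{-1}\|$ and

$$H-YH_{S,\cdot}=E_a-(E_a)_{\cdot,S}Y^T .$$

The left side is $H/S$ bordered by zeros, so the other two bounds follow. □

We recall the Bunch–Parlett rule [6]. Let $m$ be the largest modulus of an entry of the current Schur complement, and let $\omega=(1+\sqrt{17})/8$. If some diagonal entry has modulus at least $\omega m$, the diagonal entry of largest modulus is the pivot. Otherwise the pivot is a block of order two containing an entry of modulus $m$.

A pivot of order $h$ has determinant of modulus at least $(m/2)^h$, and the next Schur complement has entries of modulus at most $7m$. Bunch [5] proved that the growth factor for a matrix of order $N$ is at most $\exp(C\log^2(N+1))$.

**Lemma 4.3** *Let $W$ be symmetric of order at most $n$, with condition number at most $\kappa$ and at most $\nu$ negative eigenvalues. Its Bunch–Parlett factor satisfies*

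$$\|L\|,\ \|L^{-1}\|\lesssim\kappa^3\exp(C\log^2(\nu+2)).$$

**Proof** Scale $W$ so that $\|W\|=1$. By interlacing, every principal submatrix $W_S$ has at most $\nu$ eigenvalues below $1/\kappa$. If it is nonsingular, its inverse is thus the sum of a matrix of norm at most $\kappa$ and a matrix of rank at most $\nu$. Hence every Schur complement $W/S$ has at most $\nu$ singular values above $2\kappa$. The same is true of its submatrices.

Let $m_j$ be the value of $m$ at step $j$, so that $m_1\le1$. Suppose that $m_j>8\kappa$. Let $i$ be the least index for which $m_i,\dots,m_j$ all exceed $8\kappa$. Then $m_i\le56\kappa$.

The pivot indices of steps $i,\dots,j$ define a principal submatrix $K$ of the $i$th Schur complement. If $N$ is its order, then $\|K\|\le56\kappa N$, and so

$$(4\kappa)^N\le|\det K|\le(2\kappa)^N(28N)^\nu .$$

Thus $2^N\le(28N)^\nu$, which implies $N\le C(\nu+1)^2$.

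Steps $i,\dots,j$ are also a valid run of the rule on $K$. Indeed, a pivot of order one is still a largest diagonal entry and still passes the test, while a pivot of order two contains the entry that made the test fail. The last pivot contains an entry of modulus at least $\omega m_j$. Bunch's bound for $K$ therefore gives

$$m_j\le\kappa\exp(C\log^2(\nu+2)).$$

With a suitable $C$, this also covers the case $m_j\le8\kappa$.

Let $S$ be the set of pivot indices after any step, and let $R$ be its complement. Then

$$W_S^{-1}=(W^{-1})_S-(W^{-1})_{S,R}\,(W/S)\,(W^{-1})_{R,S}.$$

Hence $\|W_{R,S}W_S^{-1}\|\le\kappa+\kappa^2n\max_jm_j$, and Lemma 3.3 completes the proof. □

**Theorem 4.4** *Let $H$ be symmetric, and let $\nu$ be the smaller of its numbers of positive and negative eigenvalues. There is a factorization (1), with pivots of order one or two, such that*

$$\|L\|,\ \|L^{-1}\|\le(n+1)^C\exp(C\log^2(\nu+2)).$$

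*For rational $H$, it can be computed in expected time polynomial in the length of the input.*

**Proof** We may assume that $H\ne0$ and, after changing its sign if necessary, that it has $\nu$ negative eigenvalues. Choose $t_0\ge\sigma_1$, for instance $t_0=\sum|h_{ij}|$, and put $t_j=t_0(2M^2)^{-j}$.

Let $S^0=\emptyset$, which satisfies the bounds of Lemma 4.2 for $t_0$. For $j\ge1$, let $S^j$ be the set given by that lemma for $t_j$. These sets are nested, because

$$S^j\subset[a(t_{j+1})]\subset S^{j+1}.$$

Once $t_j<\sigma_r$, we have $S^j=[r]$ and $H/S^j=0$.

Eliminate the nonempty blocks $S^{j+1}\setminus S^j$ in turn. By Lemmas 3.3 and 4.2, the block factor $L_0$ satisfies $\|L_0\|,\|L_0^{-1}\|\lesssim1$.

The pivot block $W_j$ is a principal submatrix of $H/S^j$, and its inverse is a principal submatrix of $H_{S^{j+1}}^{-1}$. Therefore

$$\operatorname{cond}(W_j)\lesssim t_j/t_{j+1}\lesssim1 .$$

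By Sylvester's law of inertia, $W_j$ has at most $\nu$ negative eigenvalues. Apply Lemma 4.3 to each $W_j$. Up to permutations within the blocks, $L$ is the product of $L_0$ and the block diagonal matrix of the resulting factors, with an identity block for the zero pivots. This proves the bound.

For rational $H$, the quantity $\log(t_0/\sigma_r)$ is polynomially bounded, so there are polynomially many thresholds. They are rational, and each $a(t_j)$ is obtained from the inertia of $H^2-t_j^2I$. Lemmas 3.2 and 4.2 give the remaining time bounds. □

## 5 Computation of the search directions

We now apply these factorizations to the directions of [11]. Diagonalizing the pivots of order two by rotations gives

$$H+\mu I=V\Lambda V^T,$$

where $\Lambda$ is diagonal and $V$ has the same singular values as $L$.

Fix $\delta>0$, and let $\bar\Lambda$ be obtained from $\Lambda$ by replacing each diagonal entry of modulus below $\delta$ by $\delta$. The directions $d_+$ and $d_-$ of [11] are the contributions of the positive and the negative entries of $\bar\Lambda$ to

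$$d_++d_-=-B^{-1}g,\qquad B=V|\bar\Lambda|V^T .$$

The negative curvature direction of [18] is a multiple of $v=V^{-T}e_i$, where $\Lambda_{ii}$ is the least diagonal entry of $\Lambda$. Below, $|A|=(A^2)^{1/2}$ for a symmetric matrix $A$.

**Proposition 5.1** *Suppose that $\|V\|,\|V^{-1}\|\le K$ and $0\le\mu\le\frac12\max[0,-\lambda_m(H)]$. Then:*

(a) *each sorted diagonal entry of $\Lambda$ is the corresponding eigenvalue of $H+\mu I$ multiplied by a number in $[K^{-2},K^2]$;*

(b) *if $\lambda_m(H)<0$, then $v^THv\le\lambda_m(H)\|v\|^2/(2K^4)$;*

(c) $(2K^2)^{-1}\big(|H+\mu I|+\delta I\big)\preceq B\preceq K^2\big(|H+\mu I|+\delta I\big)$.

**Proof** Assertion (a) is Ostrowski's theorem on congruences [14]. If $\lambda_m(H)<0$, it gives

$$v^THv\le v^T(H+\mu I)v=\Lambda_{ii}\le\lambda_m(H)/(2K^2).$$

Since $\|v\|\le K$, assertion (b) follows.

For (c), note that $I$ lies between $K^{-2}VV^T$ and $K^2VV^T$ in the semidefinite order. Likewise $(H+\mu I)^2=V\Lambda V^TV\Lambda V^T$ lies between the same multiples of $V\Lambda^2V^T$. The matrix geometric mean is monotone, homogeneous and equivariant under congruence [2]. Taking geometric means therefore shows that $|H+\mu I|$ lies between the same multiples of $V|\Lambda|V^T$. It remains to use

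$$\tfrac12(|\Lambda|+\delta I)\preceq|\bar\Lambda|\preceq|\Lambda|+\delta I.\qquad\square$$

For a semidefinite Hessian, Theorem 3.4 gives $K=(n+1)^{3/2}$ with $\mu=0$. For any other Hessian, Theorem 4.1(b) with $\epsilon=1/2$ gives $K=8(n+1)^{7/2}$. Alternatively, Theorem 4.4 applies with $\mu=0$.

Thus, for every Hessian, one factorization supplies a direction carrying an inverse polynomial fraction of the available negative curvature. This is a quantitative form of the curvature requirement in Condition 3 of [11]. The same factorization supplies a Newton-type metric within a polynomial factor of $|H+\mu I|+\delta I$. Neither factor depends on the condition number of $H$.

## 6 Conclusions

Exact volume samples of all sizes can be drawn in nested form in polynomial time. This gives pivot orders with polynomially conditioned triangular factors for semidefinite matrices, for nonsingular unsymmetric matrices, and for slightly shifted indefinite matrices. The exponential loss that can affect the directions of [18, 11] is therefore avoidable within the framework of triangular factorizations.

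Two questions remain open. The first is whether every symmetric matrix has an unshifted factorization (1) with $\operatorname{cond}(L)$ polynomial in $n$. The proof of Theorem 4.4 reduces this to matrices that are themselves polynomially conditioned.

The second concerns cost. Our algorithms are more expensive than a spectral decomposition, they take no account of sparsity, and we have neither analyzed their rounding errors nor tested them numerically. It would be valuable to reach the same guarantees in $O(n^3)$ classical operations, or by a deterministic rule.

## References

[1] H. Avron and C. Boutsidis. Faster subset selection for matrices and applications. *SIAM Journal on Matrix Analysis and Applications*, 34:1464–1499, 2013.

[2] R. Bhatia. *Positive Definite Matrices*. Princeton University Press, 2007.

[3] A. Bisain, A. Edelman, and J. Urschel. A new upper bound for the growth factor in Gaussian elimination with complete pivoting. *Bulletin of the London Mathematical Society*, 57, 2025.

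[4] J. Borcea, P. Brändén, and T. M. Liggett. Negative dependence and the geometry of polynomials. *Journal of the American Mathematical Society*, 22:521–567, 2009.

[5] J. R. Bunch. Analysis of the diagonal pivoting method. *SIAM Journal on Numerical Analysis*, 8:656–680, 1971.

[6] J. R. Bunch and B. N. Parlett. Direct methods for solving symmetric indefinite systems of linear equations. *SIAM Journal on Numerical Analysis*, 8:639–655, 1971.

[7] S. H. Cheng and N. J. Higham. A modified Cholesky algorithm based on a symmetric indefinite factorization. *SIAM Journal on Matrix Analysis and Applications*, 19:1097–1110, 1998.

[8] A. Deshpande, L. Rademacher, S. Vempala, and G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory of Computing*, 2:225–247, 2006.

[9] T. Feder and M. Mihail. Balanced matroids. In *Proceedings of the 24th ACM Symposium on Theory of Computing*, pages 26–38, 1992.

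[10] Y. Feng, J. Xiao, and M. Gu. Randomized complete pivoting for solving symmetric indefinite linear systems. arXiv:1710.00125, 2017.

[11] M. C. Ferris, S. Lucidi, and M. Roma. Nonmonotone curvilinear line search methods for unconstrained optimization. *Computational Optimization and Applications*, 6:117–136, 1996.

[12] A. Forsgren, P. E. Gill, and W. Murray. Computing modified Newton directions using a partial Cholesky factorization. *SIAM Journal on Scientific Computing*, 16:139–150, 1995.

[13] M. Gu and S. C. Eisenstat. Efficient algorithms for computing a strong rank-revealing QR factorization. *SIAM Journal on Scientific Computing*, 17:848–869, 1996.

[14] R. A. Horn and C. R. Johnson. *Matrix Analysis*. Cambridge University Press, second edition, 2013.

[15] W. Kahan. Numerical linear algebra. *Canadian Mathematical Bulletin*, 9:757–801, 1966.

[16] R. Lyons. Determinantal probability measures. *Publications Mathématiques de l'IHÉS*, 98:167–212, 2003.

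[17] V. Mehrmann and F. Poloni. Doubling algorithms with permuted Lagrangian graph bases. *SIAM Journal on Matrix Analysis and Applications*, 33:780–805, 2012.

[18] J. J. Moré and D. C. Sorensen. On the use of directions of negative curvature in a modified Newton method. *Mathematical Programming*, 16:1–20, 1979.

[19] R. Shah and J. Urschel. Entry growth in Gaussian elimination. Preprint, 2026. (Cited from memory; not used in any proof.)

[20] M. J. Tsatsomeros. Principal pivot transforms: properties and applications. *Linear Algebra and its Applications*, 307:151–165, 2000.

[21] J. H. Wilkinson. Error analysis of direct methods of matrix inversion. *Journal of the ACM*, 8:281–330, 1961.
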